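# A Loop Criterion for Exact Semidefinite Formulations of OPF on Lightly Loaded Three-phase Networks with Many Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semidefinite relaxations of AC optimal power flow (OPF) behave poorly when there are delta connections. This paper studies when any repair is possible. We consider a lightly loaded three-phase network with strictly lossy lines, no shunts and a balanced source. Inverters with apparent power limits and small total rating are dispatched under linear prices. If the wye and delta connections that carry inverters form no loop, a single semidefinite program (SDP) solves OPF for all prices. If they form a loop, such as a closed delta, and the individual inverters are small enough, then no SDP with price-independent constraints and penalty terms does so, whatever its size. This holds on every such network, with no voltage limit binding and with prices close to those of loss minimization. The obstruction extends to any loading under local regularity and nondegeneracy conditions.

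**Index Terms**—Optimal power flow, semidefinite relaxation, delta connections, spectrahedral shadows.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $u_e,\ I_e$ | Voltage and current of the wye or delta port $e$ |
| $b_e,\ \sigma_e$ | Fixed injection and total inverter injection at port $e$ |
| $s_m,\ r_m,\ c_m$ | Injection, rating and price of inverter $m$ |
| $R_e$ | Total inverter rating at port $e$ |
| $\Pi$ | Set of ports with $R_e>0$ |
| $P$ | Substation active power as a function of the port injections |
| $\langle a,a'\rangle$ | $\operatorname{Re}(a^{\mathsf H}a')$ |
| $\operatorname{sgn}\lambda$ | $\lambda/\lvert\lambda\rvert$ |
| $h^*$ | Convex conjugate of $h$ |

## I. Introduction

Optimal power flow (OPF) chooses the cheapest dispatch that a power network can support. Although it is nonconvex, its convex relaxations are exact on single-phase radial networks under several known conditions [2]. Semidefinite relaxations for unbalanced networks with wye connections were introduced in [3], [4], and exactness conditions for that setting appear in [5], [6].

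Delta connections have been harder to handle. The relaxation in [7] lifts the delta currents to an additional matrix block, which does not attain rank one in simulations. Zhou, Zamzam, Low and Sidiropoulos [1] proved that an optimal power flow can nevertheless be recovered if the optimal voltage matrix has rank one. They proposed a post-processing step and a trace penalty, and asked for conditions that guarantee rank one. Behind this lies a more basic question: does some semidefinite program, perhaps with more variables, valid inequalities, penalties or higher moments [8], solve OPF with delta connections, at least on a lightly loaded feeder?

We answer this question for inverters with apparent power limits and linear prices. The answer depends on the graph formed by the inverter connections inside each bus, and not on the graph formed by the lines. If there is no loop, as for a wye or an open delta, an exact SDP exists. If there is a loop and the capacity is divided among sufficiently small inverters, none exists. One closed delta at the end of one line is enough.

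The negative results in [9], [10] are of a different kind. The examples in [9] defeat a particular relaxation. NP-hardness on trees [10] concerns efficient algorithms on specially designed networks. Here the network and its small loads are arbitrary, the SDP may have any size and any real coefficients, and no complexity assumption is used. Only the prices are constructed.

The cause is the current that can circulate around a loop. It creates two real directions in which the network loss has negative curvature. Scheiderer showed that two is the critical dimension: closed convex hulls of semialgebraic curves have semidefinite representations [12], while those of surfaces need not [11]. We use one theorem of [11], and the idea of magnifying a neighborhood of a point also comes from there. Our main task is to show that prices alone can turn this negative curvature into a very degenerate global minimum, on a network that we do not get to design. The positive half is an adaptation of the curvature criteria in [13], [14].

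Section II gives the model and Section III the main results. Section IV develops a general obstruction to semidefinite formulations, and Section V realizes it with inverter prices. Section VI discusses limitations.

## II. System Model

### A. Network Structure

Consider a connected network, radial or meshed, with three-phase buses $0,\dots,n$. Bus $0$ is the substation and has fixed voltage $V_{\rm ref}$. Every other bus has six *ports*: three wye ports from a phase to ground, and three delta ports $ab,bc,ca$.

Let $V\in\mathbb C^{3n}$ collect the voltages at buses $1,\dots,n$. The port voltages are $u=EV$, where $E$ is block diagonal with blocks

$$
\begin{bmatrix}\mathrm{Id}_3\\ \Gamma\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix}.
$$

Port currents $I\in\mathbb C^{6n}$ produce nodal currents $E^{\mathsf T}I$. Let $\mathbf Y$ be the admittance matrix with bus $0$ removed, assumed invertible, and let $u^\circ$ be the no-load port voltages. The voltages and injected powers at the ports are

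$$
u=u^\circ+GI,\qquad F_e(I):=u_e\bar I_e,\qquad G:=E\mathbf Y^{-1}E^{\mathsf T}. \tag{1}
$$

The active power $p_0(I)$ drawn from the substation is an affine function of $E^{\mathsf T}I$. We identify $\mathbb C$ with $\mathbb R^2$, and all derivatives are real.

Port $e$ has a fixed injection $b_e$ and finitely many inverters. The OPF problem is

$$
\begin{aligned}
\mathrm{OPT}(c):=\min_{s,I}\quad & p_0(I)+\sum_m\langle c_m,s_m\rangle\\
\text{subject to}\quad & F(I)=b+\sigma,\qquad \sigma_e=\sum_{m\text{ at }e}s_m,\\
& |s_m|\le r_m,\qquad \underline u_e\le |u_e|\le\overline u_e,
\end{aligned}\tag{2}
$$

where $\underline u_e>0$. Up to a sign convention, the power flow equations are those of [1]. We allow several devices per port, and we limit line-to-line voltages as well as phase voltages.

At each bus, view the ports in $\Pi$ as edges on the four vertices $a,b,c$ and ground. A *loop* is a cycle $C$ in one of these graphs. Its length $\ell$ is 3 or 4. Reversing a port changes the signs of $u_e$ and $I_e$ and preserves its power. We may therefore orient the ports of $C$ so that their rows in $E$ sum to zero. The rows indexed by $\Pi$ are linearly independent exactly when $\Pi$ has no loop.

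### B. Semidefinite Formulations

**Definition 1.** An *SDP formulation* is a program

$$
v(c):=\inf_\eta\Big\{a(\eta)+\sum_m\langle c_m,s_m(\eta)\rangle:\ \mathcal L(\eta)\succeq0\Big\}, \tag{3}
$$

where $a$, $s_m$ and the symmetric matrix $\mathcal L$ are affine in $\eta$. These maps may depend arbitrarily on all data of (2) except $c$. The formulation is *value-exact* at $c$ if $v(c)=\mathrm{OPT}(c)$. It is *dispatch-exact* at $c$ if it has a minimizer $\eta$ for which $s(\eta)$ is optimal in (2).

Program (3) need not be a relaxation. The definition covers the bus injection and branch flow relaxations of [1] applied to (2), their penalized versions with any fixed weight, and moment relaxations of any fixed order.

### C. Regular Operating Points

**Definition 2.** An injection vector $b^0$ is *regular* if $F(I^0)=b^0$ for some $I^0$ with $DF(I^0)$ nonsingular, and the following holds for all injections near $b^0$: the solution that continues $I^0$ satisfies the voltage limits, and no other solution does.

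Near a regular point, the substation power is an analytic function $P$ of the injections. We write $\pi^0=\nabla P(b^0)$.

**Definition 3.** A loop $C$ is *nondegenerate* at a regular point if its ports can be numbered $1,\dots,\ell$ so that, when only the injections $\sigma\in\mathbb C^\ell$ on $C$ vary:

- **(N1)** the derivative of $u_C$ maps onto $\{u\in\mathbb C^\ell:\mathbf 1^{\mathsf T}u=0\}$;
- **(N2)** the Hessian of $P$ is positive definite on each of the subspaces

$$
Z_1=\{\sigma_3=0\},\qquad Z_2=\{\operatorname{Re}\sigma_1=\operatorname{Re}\sigma_2=0\}.
$$

Condition (N2) says that $P$ has positive curvature once the circulating current is pinned down, in either of two ways.

## III. Main Results

**Theorem 1 (Loop criterion).** *Suppose that there are no shunts, every line impedance satisfies $z_{jk}+z_{jk}^{\mathsf H}\succ0$, $V_{\rm ref}$ is balanced, and $u^\circ$ lies strictly within the voltage limits. For every $\omega>0$ there is $\varepsilon>0$ such that the following holds whenever $|b_e|\le\varepsilon$ and $R_e\le\varepsilon$ for all ports.*

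*(a) If $\Pi$ has no loop, some SDP formulation is value-exact and dispatch-exact at every $c$.*

*(b) If $\Pi$ has a loop, there is $r_0>0$, depending on the network, $\omega$, $b$ and $R$, with the following property. Whenever all ratings satisfy $r_m\le r_0$, every SDP formulation fails to be value-exact on a nonempty open subset of*

$$
\{c:\ |c_m-1|<\omega\text{ for all }m\},
$$

*and fails to be dispatch-exact on a nonempty open subset of the same set.*

The prices $c_m=1$ correspond to loss minimization. Part (b) applies in particular to sufficiently many identical inverters sharing a fixed total rating on a closed delta.

Theorem 1 follows from two results that do not require light loading.

**Theorem 2.** *Let $b^0$ be regular, and let the Hessian of $P$ with respect to the injections on $\Pi$ be positive definite there. There is $\varepsilon>0$ such that, if $|b_e-b^0_e|\le\varepsilon$ and $R_e\le\varepsilon$ for all $e$, some SDP formulation is value-exact and dispatch-exact at every $c$. It uses one matrix of order $24n+2$, linear equations, and the constraints $|s_m|\le r_m$.*

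*Proof.* For $I'$ near $I^0$, put $\pi'=\nabla P(F(I'))$. The function $p_0(I)-\langle\pi',F(I)\rangle$ is quadratic in $I$ and stationary at $I'$. With $\delta=I-I'\in\mathbb R^{12n}$, this gives

$$
p_0(I)-p_0(I')-\langle\pi',F(I)-F(I')\rangle=\delta^{\mathsf T}M(I')\delta \tag{4}
$$

for a continuous symmetric matrix $M$.

Let $J(I)$ consist of the rows of $DF(I)$ for ports outside $\Pi$, and put $J_0=J(I^0)$. By hypothesis, $M(I^0)$ is positive definite on $\ker J_0$. Set $N(I)=t\big(J_0^{\mathsf T}J(I)+J(I)^{\mathsf T}J_0\big)$, with $t$ so large that $M_0:=M(I^0)+2N(I^0)\succ0$.

Suppose $I$ and $I'$ have equal injections outside $\Pi$. Since $F$ is quadratic, $(J(I)+J(I'))\delta=0$. Thus (4) equals $\delta^{\mathsf T}M_1(I)\delta+\delta^{\mathsf T}M_2(I')\delta$, where

$$
\begin{aligned}
M_1(I)&=\tfrac12M_0+N(I)-N(I^0),\\
M_2(I')&=M(I')+N(I')+N(I^0)-\tfrac12M_0 .
\end{aligned}
$$

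Both matrices equal $M_0/2$ at $I^0$, so both are positive definite nearby. The first term is a positive semidefinite quadratic form in $(1,I')$ with coefficients depending on $I$. The second has the same form with the roles exchanged. Hence, for all attainable totals $\sigma,\sigma'$,

$$
P(b+\sigma)-P(b+\sigma')-\langle\nabla P(b+\sigma'),\sigma-\sigma'\rangle=\operatorname{tr}\big(\mathsf X(\sigma)\mathsf Y(\sigma')\big),
$$

with positive semidefinite factors of order $24n+2$.

Now minimize $p+\sum_m\langle c_m,s_m\rangle$ over $p$, $|s_m|\le r_m$ and $\mathsf X\succeq0$, subject to

$$
p-P(b+\sigma')-\langle\nabla P(b+\sigma'),\sigma-\sigma'\rangle=\operatorname{tr}\big(\mathsf X\,\mathsf Y(\sigma')\big)\quad\text{for all attainable }\sigma'.
$$

These are affine equations in finitely many unknowns, so finitely many of them suffice. Every dispatch is feasible with $p=P(b+\sigma)$. Taking $\sigma'=\sigma$ shows that every feasible point has $p\ge P(b+\sigma)$. The program therefore has the same value and the same optimal dispatches as (2). ∎

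**Theorem 3.** *Let $b^0$ be regular, and let $\Pi$ contain a loop that is nondegenerate at $b^0$. For every $\omega>0$ there is $\varepsilon>0$ with the following property. If $|b_e-b_e^0|\le\varepsilon$ and $R_e\le\varepsilon$ for all $e$, then there is $r_0>0$ such that, whenever all $r_m\le r_0$, no SDP formulation is value-exact on a dense subset of*

$$
\Omega=\{c:\ |c_m+\pi_e^0|<\omega\text{ for each inverter }m\text{ and its port }e\},
$$

*and none is dispatch-exact on a dense subset of $\Omega$.*

Theorem 3 is proved in Sections IV and V.

*Proof of Theorem 1.* Take $b^0=0$ and $I^0=0$. The derivative $DF(0)\delta=(u_e^\circ\bar\delta_e)_e$ is nonsingular. Any solution within the voltage limits has $|I_e|\le|b_e+\sigma_e|/\underline u_e$, so for small injections it lies on the branch through $0$. Hence $b^0$ is regular. (Quantitative uniqueness results are given in [15].)

The Hermitian parts of $\mathbf Y$ and $\mathbf Y^{-1}$ are positive definite. The network loss $\operatorname{Re}(I^{\mathsf H}GI)$ is therefore positive unless $E^{\mathsf T}I=0$. Conservation of power gives

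$$
P(\sigma)=-\sum_e\operatorname{Re}\sigma_e+\operatorname{Re}(I^{\mathsf H}GI),\qquad I_e=\overline{\sigma_e/u_e^\circ}+O(|\sigma|^2).
$$

Thus $\pi_e^0=-1$. The Hessian is positive semidefinite, and its kernel is given by $E^{\mathsf T}(\sigma_e/u_e^\circ)_e=0$. If $\Pi$ has no loop, the Hessian is positive definite on $\Pi$, and Theorem 2 gives (a).

On a loop $C$, the kernel is $\mathbb Cu_C^\circ$. It meets $Z_1$ trivially because $u_3^\circ\ne0$. It meets $Z_2$ trivially because no two of the six balanced port voltages are real multiples of each other. This proves (N2). The submatrix $G_{CC}$ has kernel $\mathbb C\mathbf 1$ and satisfies $\mathbf 1^{\mathsf T}G_{CC}=0$, which proves (N1). Theorem 3 now gives (b). ∎

**Remark 1.** The recovery theorems of [1] are conditional on a rank-one voltage matrix, so they are consistent with Theorem 1. In case (b), their hypothesis must fail on an open set of prices, even in exact arithmetic. No fixed penalty, and no finite set of additional price-independent semidefinite constraints, restores exactness for all prices.

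## IV. Flat Minima and Semidefinite Rank

### A. Factorizations

A *spectrahedral shadow* is an affine image of a set $\{\eta:\mathcal L(\eta)\succeq0\}$. A nonnegative function $\mathcal K(\xi,\zeta)$ on a product of sets is called a *kernel*. It has *psd rank* at most $k$ if $\mathcal K(\xi,\zeta)=\operatorname{tr}(\mathsf X(\xi)\mathsf Y(\zeta))$ with positive semidefinite $k\times k$ factors. Restriction and positive scaling of rows or columns do not increase psd rank, and psd rank is subadditive.

We use three known facts. The first two follow from semidefinite duality after passing to a strictly feasible representation; see [11, Sec. 3] and [16].

- **(S1)** The affine functions that are nonnegative on a spectrahedral shadow form a spectrahedral shadow.
- **(S2)** The kernel that evaluates these functions at points of the shadow has finite psd rank.
- **(S3)** The cone $\mathcal N$ of nonnegative polynomials on $\mathbb R^2$ of degree at most six is not a spectrahedral shadow [11, Cor. 4.25].

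By (S3), the kernel $(\zeta,p)\mapsto p(\zeta)$ on $\mathbb R^2\times\mathcal N$ has infinite psd rank. Indeed, a factorization would describe $\mathcal N$ as the set of $p$ for which some $\mathsf Y\succeq0$ satisfies the linear equations $p(\zeta)=\operatorname{tr}(\mathsf X(\zeta)\mathsf Y)$ for all $\zeta$.

The next lemma is known for finite matrices [17], and rests on a rescaling of factors as in [18].

**Lemma 1.** *If every finite submatrix of a kernel $\mathcal K$ is a limit of matrices of psd rank at most $k$, then $\mathcal K$ has psd rank at most $k$.*

*Proof.* The ordinary rank of $\mathcal K$ is at most $k^2$, so $\mathcal K(\xi,\zeta)=f(\xi)^{\mathsf T}g(\zeta)$ with finite-dimensional vectors. After scaling rows and columns, we may assume $\mathcal K\le1$.

Consider a factorization of an approximating finite matrix with entries at most 2. Compress the factors to the span of the ranges of the $\mathsf X(\xi)$. Let $\bar{\mathsf X}$ maximize the determinant on the convex hull of the $\mathsf X(\xi)$. By a congruence, with the inverse congruence on the other factors, arrange that $\bar{\mathsf X}=\mathrm{Id}$. First-order optimality gives $\operatorname{tr}\mathsf X(\xi)\le k$. Also, $\operatorname{tr}\mathsf Y(\zeta)=\operatorname{tr}(\bar{\mathsf X}\mathsf Y(\zeta))\le2$.

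Pad the factors with zeros and pass to a limit. Every finite submatrix of $\mathcal K$ then has a factorization with these trace bounds. The factors range over fixed compact sets, so Tychonoff's theorem gives a factorization of all of $\mathcal K$. ∎

### B. Flat Minima

Let $\mathcal P$ be the space of polynomials on $\mathbb R^2$ with terms of degrees $1$ through $13$. For $f$ smooth near $0$, let $Tf\in\mathcal P$ collect its Taylor terms of those degrees.

Let $\mathcal X=\mathcal B\times\mathbb D^K$, where $\mathcal B$ is a closed Euclidean ball about $0$ and $\mathbb D$ is the closed unit disk. Write points of $\mathcal X$ as $\chi=(y,x)$, with $y=(z,q)$ and $z\in\mathbb R^2$.

**Definition 4.** A smooth function $\Phi$ on $\mathcal X$ has a *flat minimum* if the following hold.

- **(F1)** It has a unique minimizer $\chi^*=(0,q^*,x^*)$. The point $(0,q^*)$ is interior to $\mathcal B$, and $\nabla_{x_k}\Phi(\chi^*)\ne0$ for every $k$. In particular, $|x_k^*|=1$.
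- **(F2)** With $x_k=e^{\mathrm i\theta_k}$, the Hessian in $(q,\theta)$ is positive definite at $\chi^*$. The critical point in these variables therefore continues to a smooth *valley* $\chi(z)=(z,q(z),x(z))$.
- **(F3)** $\Phi(\chi(z))-\Phi(\chi^*)$ is a positive definite form of degree 14 plus $O(|z|^{15})$.
- **(F4)** The linear map $d\mapsto T\langle d,x(\cdot)\rangle$ from $\mathbb C^K$ to $\mathcal P$ is onto.

Near a flat minimum there is $\kappa>0$ such that

$$
\Phi(\chi)-\Phi(\chi^*)\ge\kappa\big(|z|^{14}+|\chi-\chi(z)|^2\big). \tag{5}
$$

To see this, first move each $x_k$ radially to the unit circle. The radial derivatives are negative by (F1), so $\Phi$ decreases by at least a multiple of $\sum_k(1-|x_k|)$. Next move $(q,\theta)$ to the valley and use (F2). Finally use (F3). The constant and the neighborhood depend only on the margins in these three strict inequalities and on bounds for finitely many derivatives of $\Phi$.

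**Lemma 2.** *If $\Phi$ has a flat minimum, then the kernel*

$$
\mathcal K(\chi,d)=\Phi(\chi)+\langle d,x\rangle-\min_{\mathcal X}\big(\Phi+\langle d,x\rangle\big)
$$

*has infinite psd rank, even when $d$ is restricted to an arbitrary neighborhood of $0$.*

*Proof.* Fix $p\in\mathcal N$. For small $\delta>0$, put

$$
p_\delta(z)=\delta^{13}\big(p(z/\delta)-p(0)\big).
$$

Its coefficients are $O(\delta^7)$. By (F4), there is $d=d(p,\delta)=O(\delta^7)$ with $T\langle d,x(\cdot)\rangle=p_\delta$. Write $\Phi_d(\chi)=\Phi(\chi)-\Phi(\chi^*)+\langle d,x-x^*\rangle$. For each fixed $\zeta\in\mathbb R^2$,

$$
\Phi_d(\chi(\delta\zeta))=\delta^{13}\big(p(\zeta)-p(0)\big)+O(\delta^{14}). \tag{6}
$$

For small $\delta$, all minimizers of $\Phi_d$ lie in the neighborhood where (5) holds. There, with $t=|\chi-\chi(z)|$,

$$
\begin{aligned}
\Phi_d(\chi)&\ge p_\delta(z)+\kappa(|z|^{14}+t^2)-O(\delta^7)(|z|^{14}+t)\\
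&\ge\delta^{13}\big(\inf p-p(0)\big)-O(\delta^{14}).
\end{aligned}
$$

The last step completes the square in $t$. Together with (6), this shows that $\delta^{-13}\min\Phi_d\to\inf p-p(0)$. Consequently,

$$
\delta^{-13}\,\mathcal K\big(\chi(\delta\zeta),d(p,\delta)\big)\longrightarrow p(\zeta)-\inf p .
$$

If $\mathcal K$ had finite psd rank, so would this limit, by Lemma 1. Adding the nonnegative rank-one kernel $\inf p$ would give finite psd rank for $p(\zeta)$, contradicting (S3). ∎

A flat minimum is highly degenerate. Even so, it survives perturbation if the prices are adjusted. This is the principle of versal unfoldings in singularity theory [19].

**Lemma 3.** *Let $\Phi$ have a flat minimum. For every $\Phi'$ in some $C^\infty$ neighborhood of $\Phi$, there is $d'$ with $|d'|<1$ such that $\Phi'+\langle d',x\rangle$ has a flat minimum.*

*Proof.* By (F2) and the implicit function theorem, $\Phi'+\langle d,x\rangle$ has a valley near that of $\Phi$ when $d$ is small and $\Phi'$ is close to $\Phi$. Let $\Theta_{\Phi'}(d)\in\mathcal P$ be the result of applying $T$ to its values along this valley. As $\Phi'\to\Phi$, we have $\Theta_{\Phi'}\to\Theta_\Phi$ in $C^1$ near $0$.

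By (F3), $\Theta_\Phi(0)=0$. Since the valley is stationary in $(q,\theta)$, the derivative of $\Theta_\Phi$ at $0$ is the surjection in (F4). Hence $\Theta_{\Phi'}$ has a zero $d'$, and $d'\to0$ as $\Phi'\to\Phi$.

The negative radial derivatives, the positive definite Hessian, the positive definite form of degree 14 and the surjectivity in (F4) all persist. Thus (5) holds for $\Phi'+\langle d',x\rangle$ and its own valley, on a fixed neighborhood of $\chi^*$. Outside that neighborhood, $\Phi$ exceeds its minimum by a fixed positive amount. The new valley point at $z=0$ is therefore the unique global minimizer. ∎

## V. Construction of the Prices

### A. Curvature Created by a Loop

**Lemma 4.** *Let $C$ be nondegenerate at a regular point $b^0$, and let $b$ be sufficiently close to $b^0$. There are arbitrarily small $\sigma^0$ supported on $C$ such that the Hessian of $P$ in the injections on $C$ has two negative eigenvalues at $b+\sigma^0$.*

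*Proof.* Conditions (N1) and (N2) persist near $b^0$. Vary only the injections on $C$, and let $\pi$, $H$ and $u$ denote the gradient, the Hessian and the voltages on $C$.

Add the same small current $\bar t\in\mathbb C$ to every port of $C$. This preserves $E^{\mathsf T}I$, and hence all voltages and $p_0$. It changes the injections by $tu$. Therefore

$$
\langle\pi,tu\rangle=0,\qquad Du[tu]=0\qquad(t\in\mathbb C).
$$

Differentiating the first identity in a direction $w$ gives

$$
\langle w,H(tu)\rangle=-\langle\pi,t\,Du[w]\rangle. \tag{7}
$$

In particular, the quadratic form of $H$ vanishes on the real plane $\mathbb Cu$.

Suppose $\pi\notin\mathbb C\mathbf 1$. By (N1) and (7), $H\xi\ne0$ for every nonzero $\xi\in\mathbb Cu$. At $\xi-\kappa H\xi$, the quadratic form equals $-2\kappa|H\xi|^2+O(\kappa^2|\xi|^2)$. For small $\kappa>0$, it is therefore negative definite on a plane.

Finally, $\pi$ cannot lie in $\mathbb C\mathbf 1$ throughout an open set. Otherwise $H$ would have rank at most two there, contrary to (N2). ∎

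### B. Cost Curves Generated by Prices

Inverters at one port with a common price act as a single inverter whose rating is the sum of theirs. A *bid list* is a finite list of weights $w_k>0$ and prices $\gamma_k\in\mathbb C$. Its aggregate cost is

$$
g(\sigma)=\min\Big\{\sum_kw_k\langle\gamma_k,x_k\rangle:\ \sum_kw_kx_k=\sigma,\ |x_k|\le1\Big\}.
$$

This is the convex conjugate of

$$
h(\lambda)=\sum_kw_k|\lambda-\gamma_k|. \tag{8}
$$

For a unit vector $\mathbf n$ and $t\to\infty$, the following limits hold in $C^\infty$ on compact sets:

$$
|\lambda-t\mathbf n|-t\to-\langle\mathbf n,\lambda\rangle,\qquad
t\big(|\lambda-t\mathbf n|+|\lambda+t\mathbf n|-2t\big)\to\langle\mathrm i\mathbf n,\lambda\rangle^2. \tag{9}
$$

So, up to constants, functions of the form (8) approximate all linear functions and all convex quadratics.

**Lemma 5.** *Let $A\succ0$ be a real $2\times2$ matrix and let $\mathbf v\in\mathbb R^2$ be nonzero. There is a bid list with all $\gamma_k\ne0$ such that*

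$$
Th=\tfrac12\lambda^{\mathsf T}A\lambda+\varphi(\langle\mathbf v,\lambda\rangle) \tag{10}
$$

*for a univariate polynomial $\varphi$ with terms of degrees 3 through 13. It can be chosen so that the real components of the polynomials $T\operatorname{sgn}(\cdot-\gamma_k)$ span $\mathcal P$.*

*Proof.* Put $j(\gamma)=T|\cdot-\gamma|$ for $\gamma\ne0$. From

$$
|\lambda-\gamma|=|\gamma|(1-\lambda/\gamma)^{1/2}(1-\bar\lambda/\bar\gamma)^{1/2},
$$

the coefficient of $\lambda^\alpha\bar\lambda^\beta$ is a nonzero constant times $|\gamma|\gamma^{-\alpha}\bar\gamma^{-\beta}$. In polar coordinates this function is $r^{1-\alpha-\beta}e^{\mathrm i(\beta-\alpha)\theta}$. These functions and the constant 1 are linearly independent. Hence

$$
\gamma\mapsto\mathcal D(j(\gamma))\ \text{ is nonconstant for every nonzero linear functional }\mathcal D\text{ on }\mathcal P. \tag{11}
$$

Since $\nabla_\gamma j(\gamma)=-T\operatorname{sgn}(\cdot-\gamma)$, it follows that some finite set of prices has the spanning property.

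Let $\mathcal C\subseteq\mathcal P$ be the convex cone generated by all $j(\gamma)$ and by $\pm\langle\mathbf v,\lambda\rangle^k$ for $3\le k\le13$. We claim that $\frac12\lambda^{\mathsf T}A\lambda$ is interior to $\mathcal C$. Otherwise, some nonzero $\mathcal D$ is nonnegative on $\mathcal C$ and satisfies $\mathcal D(\lambda^{\mathsf T}A\lambda)\le0$.

By (9), $\mathcal D$ vanishes on linear forms and is nonnegative on positive semidefinite quadratic forms. Since $A\succ0$, it vanishes on all quadratic forms. Choose orthogonal coordinates $(t_1,t_2)$ with $t_1$ along $\mathbf v$. Then $\mathcal D$ also vanishes on the powers of $t_1$. It is thus a combination of derivatives at $0$ of order at least three, each containing $\partial_{t_2}$.

It follows that $\mathcal D(j(\gamma))=\partial_{t_2}f(\gamma)$, where $f$ is a combination of derivatives of $|\gamma|$ of order at least two. On each line $t_1=\text{const}\ne0$, the function $f$ is nondecreasing and tends to zero at both ends. So it vanishes on all these lines, contradicting (11). This proves the claim.

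Subtract from $\frac12\lambda^{\mathsf T}A\lambda$ a small positive multiple of $j(\gamma)$ for each price in the finite spanning set. The remainder still lies in $\mathcal C$. Expressing it in the generators gives the required list. ∎

**Lemma 6.** *Let $a$ be zero or a real polynomial with $a''>0$ on $\mathbb R$, and let $\mathcal A\subset\mathbb C$ be a compact disk. Up to an additive constant, $a(\operatorname{Re}\sigma)$ can be approximated arbitrarily well in $C^\infty(\mathcal A)$ by the cost of a bid list. Each approximation persists under sufficiently small changes of the weights.*

*Proof.* We use a consequence of the inverse function theorem. Suppose convex functions $h_l$ converge to a convex $h$ in $C^\infty$ on compact subsets of an open set $U$ where $\nabla^2h\succ0$. Then $h_l^*\to h^*$ in $C^\infty$ on compact subsets of $\nabla h(U)$.

For $a=0$, approximate $|\lambda|^2/(2\nu)$ using (9). Its conjugate $\nu|\sigma|^2/2$ tends to zero with $\nu$.

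Otherwise, $a^*$ is smooth with positive second derivative. Take a compact interval $\mathcal I$ whose interior contains $a'(\operatorname{Re}\mathcal A)$. For $\delta>0$, put

$$
f(\lambda)=\tfrac12\int_{\mathcal I}(a^*)''(t)\,|\lambda-t-\mathrm i\delta|\,dt+\alpha_0+\alpha_1\operatorname{Re}\lambda .
$$

Let $f_0=f|_{\mathbb R}$. Choose $\alpha_0,\alpha_1$ so that $f_0$ and $a^*$ have the same value and slope at a fixed interior point of $\mathcal I$. The function $f_0''$ is the convolution of $(a^*)''\mathbf 1_{\mathcal I}$ with the approximate identity $\delta^2/\big(2(t^2+\delta^2)^{3/2}\big)$. Therefore $f_0\to a^*$ smoothly inside $\mathcal I$ as $\delta\to0$, and $f_0^*\to a$ smoothly near $\operatorname{Re}\mathcal A$. Fix a small $\delta$.

Next put $h_\nu=f+(\operatorname{Im}\lambda)^2/(2\nu)$. It is smooth with positive definite Hessian on $U=\{\operatorname{Im}\lambda<\delta\}$. The equation $\nabla h_\nu(\lambda)=\sigma$ reads

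$$
\partial_1f(\lambda)=\operatorname{Re}\sigma,\qquad \operatorname{Im}\lambda=\nu\big(\operatorname{Im}\sigma-\partial_2f(\lambda)\big).
$$

At $\nu=0$, this system has the nonsingular solution $\lambda=(f_0^*)'(\operatorname{Re}\sigma)$. For small $\nu>0$ the nearby solution is $\nabla h_\nu^*(\sigma)$. Thus $h_\nu^*\to f_0^*(\operatorname{Re}\sigma)$ in $C^\infty(\mathcal A)$, up to constants. Fix a small $\nu$.

Finally, replace the integral by a Riemann sum, and replace the linear and quadratic terms using (9). The opening observation shows that the costs of these lists converge to $h_\nu^*$, up to constants. It also gives persistence under changes of the weights. ∎

### C. A Flat Minimum for Quadratic Loss

Let $y=(\sigma_e)_{e\in C,\,e\ne3}$ and $z=(\operatorname{Re}\sigma_1,\operatorname{Re}\sigma_2)$. Let $q$ collect the remaining real coordinates of $y$.

**Lemma 7.** *Let $H$ be a real symmetric form on $\mathbb C^\ell$ that is positive definite on $Z_1$ and on $Z_2$ and has two negative eigenvalues. There are a bid list $(w_k,\gamma_k)_{k=1}^K$ and polynomials $a_1,a_2$ with positive second derivatives such that*

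$$
\Phi(y,x)=\tfrac12\sigma^{\mathsf T}H\sigma+a_1(z_1)+a_2(z_2)+\sum_kw_k\langle\gamma_k,x_k\rangle,\qquad\sigma_3=\sum_kw_kx_k, \tag{12}
$$

*has a flat minimum on $\mathcal B\times\mathbb D^K$ for every ball $\mathcal B$ about $0$.*

*Proof.* Since $H$ is positive definite on $Z_2$, completing squares gives

$$
\min_q\tfrac12\sigma^{\mathsf T}H\sigma=\tfrac12z^{\mathsf T}Sz+\tfrac12(\sigma_3-Lz)^{\mathsf T}B(\sigma_3-Lz),
$$

with real $2\times2$ matrices $S,L$ and $B\succ0$. The two negative eigenvalues force $S\prec0$. Positivity on $Z_1$ gives $L^{\mathsf T}BL\succ-S$, so $L$ is invertible.

Choose $\mu>0$ with $M:=-S-\mu\,\mathrm{Id}\succ0$. Since $M\prec L^{\mathsf T}BL$, the matrix $\tilde A:=LM^{-1}L^{\mathsf T}$ satisfies $\tilde A\succ B^{-1}$. Apply Lemma 5 with

$$
A=\tilde A-B^{-1},\qquad L^{\mathsf T}\tilde A^{-1}\mathbf v=\mathbf e_1:=(1,0)^{\mathsf T}.
$$

Let $\Psi(z)$ be the minimum of (12), without $a_1$ and $a_2$, over all $q$ and all $x\in\mathbb D^K$. For fixed $z$ this is a convex problem. For small $z$, define $\lambda(z)$ by

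$$
\nabla h(\lambda)+B^{-1}\lambda=Lz. \tag{13}
$$

By (10), $z\mapsto\lambda(z)$ is a local diffeomorphism fixing $0$.

Set $x_k(z)=\operatorname{sgn}(\lambda-\gamma_k)$ and choose $q$ optimally. Then $\sigma_3=\nabla h(\lambda)$ and $B(Lz-\sigma_3)=\lambda$. The gradient with respect to $x_k$ is $w_k(\gamma_k-\lambda)$, a negative multiple of $x_k$. By convexity, this point is the unique minimizer for the given $z$. At $z=0$ it has $\sigma_3=0$ and $q=0$.

The Hessian in $(q,\theta)$ at that point is the form

$$
\dot\sigma^{\mathsf T}H\dot\sigma+\sum_kw_k|\gamma_k|\,\dot\theta_k^2,
$$

where $\dot\sigma\in Z_2$ is the variation of $\sigma$ induced by $(\dot q,\dot\theta)$. It is positive definite, so (F2) holds. The spanning property in Lemma 5 is preserved by the local diffeomorphism $\lambda(z)$, so (F4) holds.

We now compute $\Psi$. With $t=\langle\mathbf v,\lambda\rangle$, equations (10) and (13) give

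$$
\lambda=\tilde A^{-1}Lz-\varphi'(t)\tilde A^{-1}\mathbf v+O(|z|^{13}).
$$

Taking the inner product with $\mathbf v$ yields

$$
t+(\mathbf v^{\mathsf T}\tilde A^{-1}\mathbf v)\,\varphi'(t)=z_1+O(|z|^{13}).
$$

Since $\varphi'(t)=O(t^2)$, the quantity $t$ is an analytic function of $z_1$ alone, up to $O(|z|^{13})$. Moreover,

$$
\nabla\Psi=Sz+L^{\mathsf T}\lambda=-\mu z-\varphi'(t)\mathbf e_1+O(|z|^{13}).
$$

Hence, for a polynomial $\psi$ with terms of degrees 3 through 13,

$$
\Psi(z)=\Psi(0)-\tfrac\mu2|z|^2-\psi(z_1)+O(|z|^{14}). \tag{14}
$$

The remainder bound holds on all of $\mathbb R^2$, because $|\Psi(z)|=O(1+|z|^2)$. Define

$$
a_1(t)=\tfrac\mu2t^2+\psi(t)+\Lambda t^{14},\qquad a_2(t)=\tfrac\mu2t^2+\Lambda t^{14}.
$$

For large $\Lambda$, both have positive second derivatives everywhere. By (14), the function $\Psi(z)+a_1(z_1)+a_2(z_2)-\Psi(0)$ is then $O(|z|^{14})$ and is at least $|z|^{14}$ for all $z$. This proves (F3) and completes (F1). ∎

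### D. Proof of Theorem 3

Most inverters will hold the network near a point of negative curvature. The rest will reproduce (12) on a small scale.

*Step 1: Holding the operating point.* Take $\varepsilon$ so small that, on the polydisk of radius $4\varepsilon$ about $b^0$, Definition 2 and Lemma 4 apply and each $\nabla_eP$ stays within $\omega/8$ of $\pi_e^0$. Every dispatch is then feasible.

Choose $\sigma^0$ from Lemma 4 with $|\sigma_e^0|<R_e$ on $C$, and put $\pi=\nabla P(b+\sigma^0)$. For each $e\in\Pi$, choose a unit vector $\mathbf n_e$ with $\sigma_e^0=|\sigma_e^0|\mathbf n_e$. Consider two *holding groups* at $e$ with prices $-\pi_e\mp\frac\omega2\mathbf n_e$. Their ratings $\beta_e^\pm$ will be close to

$$
\beta_e^{0,\pm}=\tfrac12\big(R_e\pm|\sigma_e^0|\big)>0 .
$$

For an additional injection $\sigma$ on $C$ with $|\sigma_e|<\varepsilon$, let $Q(\sigma;\beta)$ be the minimum, over the holding groups, of $P$ plus their cost. By first-order optimality, their total injection $\tau$ at any minimizer satisfies

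$$
\tau_e=\sum_\pm\beta_e^\pm\operatorname{sgn}\Big(\pm\tfrac\omega2\mathbf n_e+\pi_e-\nabla_eP(b+\sigma+\tau)\Big). \tag{15}
$$

On $\{|\tau_e|<2\varepsilon\}$, each argument of $\operatorname{sgn}$ has modulus at least $\omega/4$. The right side is therefore smooth, with derivatives $O(\varepsilon/\omega)$ in $\sigma$ and $\tau$. For small $\varepsilon$ it is a contraction in $\tau$. Thus the minimizer is unique and smooth in $(\sigma,\beta)$, and $\nabla Q=\nabla_CP(b+\sigma+\tau)$. At $(0,\beta^0)$, the solution of (15) is $\tau=\sigma^0$.

Put $H=\nabla^2Q(0;\beta^0)$. Then $H=\nabla_C^2P(b+\sigma^0)+O(\varepsilon/\omega)$. So $H$ is positive definite on $Z_1$ and $Z_2$ once $\varepsilon$ is small, by a bound independent of $b$ and $R$.

Freezing the holding groups shows that $Q(\sigma;\beta^0)\le P(b+\sigma^0+\sigma)+\text{const}$, with equality at $\sigma=0$. Hence $H\preceq\nabla_C^2P(b+\sigma^0)$, and $H$ has two negative eigenvalues.

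Finally, define

$$
Q_\rho(\sigma)=\rho^{-2}\big[Q(\rho\sigma;\beta)-Q(0;\beta)-\rho\langle\nabla Q(0;\beta),\sigma\rangle\big].
$$

As $(\rho,\beta)\to(0,\beta^0)$, this tends to $\frac12\sigma^{\mathsf T}H\sigma$ in $C^\infty$ on compact sets.

*Step 2: Assigning the inverters.* Apply Lemma 7 to $H$, obtaining $\Phi$ and a bid list for port 3. Since $H$ is positive definite on $Z_1$ and $a_1,a_2\ge0$, we can choose $\mathcal B$ so large that

$$
\Phi(y,x)>\Phi(0,x)\qquad(y\in\partial\mathcal B,\ x\in\mathbb D^K). \tag{16}
$$

Use Lemma 6 to choose lists for ports 1 and 2 that approximate $a_1$ and $a_2$. If $\ell=4$, choose a list for port 4 that approximates zero. Make the errors so small that substituting these costs in (12) preserves (16) and, up to a constant, stays in the open neighborhood of Lemma 3. These finitely many lists are now fixed.

For each bid of weight $w$, form a group of inverters at its port whose total rating $\rho w'$ is within $r_0$ of $\rho w$. Divide all remaining inverters into holding groups with $\beta=\beta^0+O(\rho+r_0)$. Greedy assignment achieves this for any ratings $r_m\le r_0$, provided $\rho$ and then $r_0$ are small enough.

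Let $g_e'$ be the cost of the list at port $e\ne3$ with the weights $w'$. Put

$$
\Phi'(y,x)=Q_\rho(\sigma)+\sum_{e\in C,\,e\ne3}g_e'(\sigma_e)+\sum_kw_k'\langle\gamma_k,x_k\rangle,\qquad\sigma_3=\sum_kw_k'x_k .
$$

Its domain is convex, uniformly bounded, and contains $\mathcal X=\mathcal B\times\mathbb D^K$. For small $\rho$ and $r_0/\rho$, it has three properties:

1. Up to a constant, its restriction to $\mathcal X$ lies in the neighborhood of Lemma 3.
2. It satisfies (16).
3. It is convex in $y$ on its whole domain, because the $g'_e$ are convex and $H$ is positive definite on $Z_1$.

By the last two properties, $\Phi'(y,x)>\Phi'(0,x)$ whenever $y\notin\mathcal B$. So, for every $d$, the minimum of $\Phi'+\langle d,x\rangle$ over the whole domain is attained in $\mathcal X$. By the first property, $\Phi'+\langle d',x\rangle$ has a flat minimum on $\mathcal X$ for some $|d'|<1$.

*Step 3: Setting the prices.* A group with bid $\gamma$ at a port $e\ne3$ receives the price $-\nabla_eQ(0;\beta)+\rho\gamma$. Group $k$ at port 3 receives

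$$
-\nabla_3Q(0;\beta)+\rho\,(\gamma_k+d_k/w_k').
$$

For small $\rho$ and $|d|\le1$, these prices and those of the holding groups lie in the closed set $\Omega'\subset\Omega$ defined by $|c_m+\pi_e^0|\le3\omega/4$.

Given $(y,x)\in\mathcal X$, let group $k$ at port 3 inject $\rho w_k'x_k$. Let the bid groups at each port $e\ne3$ supply $\rho\sigma_e$ at least cost, and let the holding groups respond optimally. This dispatch does not depend on $d$, and its cost in (2) is

$$
Q(0;\beta)+\rho^2\big(\Phi'(y,x)+\langle d,x\rangle\big).
$$

By Step 2, the minimum of this expression over $\mathcal X$ is $\mathrm{OPT}(c)$. Applying Lemma 2 for $d$ near $d'$ shows that the kernel

$$
(s,c)\longmapsto P(b+\sigma)+\sum_m\langle c_m,s_m\rangle-\mathrm{OPT}(c), \tag{17}
$$

defined for all dispatches $s$ with totals $\sigma$ and all $c\in\Omega'$, has infinite psd rank.

*Step 4: Excluding every SDP.* Suppose (3) is value-exact or dispatch-exact on a dense subset of $\Omega$. The concave function $v$ is then finite on a dense subset of $\Omega$. It is therefore finite and locally Lipschitz on $\Omega$, as is $\mathrm{OPT}$.

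In the value-exact case, $v=\mathrm{OPT}$ on $\Omega$ by continuity. In the dispatch-exact case, the common optimal dispatch is a supergradient of both functions on a dense set. Taking limits shows that their gradients agree wherever both are differentiable, which is almost everywhere. In either case, $v-\mathrm{OPT}$ is constant on $\Omega$.

By (S1), $\{(c,t):t\le v(c)\}$ is a spectrahedral shadow. Hence so is

$$
\{(c,t):\ c\in\Omega',\ t\le\mathrm{OPT}(c)\}.
$$

Each dispatch defines the affine function $P(b+\sigma)+\sum_m\langle c_m,s_m\rangle-t$, which is nonnegative on this set. Evaluating at $t=\mathrm{OPT}(c)$ and using (S2) gives finite psd rank for (17). This contradicts Step 3. ∎

## VI. Discussion and Future Work

First, the results are qualitative. The threshold $\varepsilon$ depends on the network, and we do not estimate $r_0$. The construction may need very many inverters, and the resulting gap may be very small. Theorem 3 therefore does not conflict with the good numerical performance reported in [1]. We leave open the smallest number of inverters that creates an obstruction, and the SDP size needed for a given accuracy.

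Second, the negative result concerns a single formulation used over a range of prices. It does not exclude methods whose constraints, penalties or moment order adapt to the prices, and it is not a hardness result. With a single loop, the Hessian has only two negative directions at light load. This suggests combining convex optimization with a search over the circulating current.

Third, the proof uses linear prices and the curved boundary of the apparent power limit. It does not cover devices with polyhedral limits, and sufficiently strong convex device costs can offset the curvature in Lemma 4. On the positive side, the program in Theorem 2 is not the relaxation of [1], and we make no exactness claim for that relaxation.

## VII. Conclusion

We studied inverter dispatch with apparent power limits and linear prices on lightly loaded, strictly lossy three-phase networks with a balanced source and no shunts. For small total ratings, an exact SDP formulation exists for every division of the capacity into inverters if and only if the inverter connections contain no loop. With a closed delta of sufficiently small inverters, every formulation with price-independent constraints and penalties fails on an open set of prices near loss minimization. In this regime the inexactness is a property of the OPF problem itself, and neither higher numerical precision nor a larger fixed relaxation can remove it.
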